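# A Short Proof of the Accuracy of Gradient Support Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient Support Pursuit (GraSP) is a greedy method for minimizing a smooth cost over sparse vectors. Bahmani, Boufounos, and Raj proved that, under the Stable Hessian Property, it converges linearly to a neighborhood of the sparse optimum. This paper gives a short, self-contained proof of their theorem. We bound the error of an iteration by the errors of two ordinary gradient steps whose lengths can be chosen freely. The classical estimate for a gradient step then completes the argument. The proof also weakens the hypothesis and lowers the error constant of both the original theorem and its journal version.**

## I. Introduction

Many high-dimensional estimation problems become tractable when the unknown vector has few nonzero entries. The best understood case is Compressive Sensing, where the cost is $\frac12\|\mathbf y-\mathbf A\mathbf x\|_2^2$ and $\mathbf A$ has the Restricted Isometry Property (RIP) [1]. There, greedy methods such as Iterative Hard Thresholding [2] and Compressive Sampling Matching Pursuit (CoSaMP) [3] converge linearly up to the noise level. The analysis of CoSaMP was sharpened in [4, 5] and carried over to redundant dictionaries in [6].

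Bahmani, Boufounos, and Raj [7] extended CoSaMP to non-quadratic costs under the name Gradient Support Pursuit (GraSP). Their guarantee rests on the Stable Hessian Property (SHP), which limits the condition number of small principal blocks of the Hessian at each sparse point. The proof splits the supports into pieces, bounds the diagonal and off-diagonal blocks of averaged Hessians separately, and inverts one block. The journal version [8] obtains better constants along the same lines.

Other analyses of non-quadratic costs do not yield this theorem, because they need a uniform upper bound on the curvature, which the SHP does not supply. In [9], a related algorithm is studied under the assumption that gradient steps of one fixed length are contractive. The result in [10] for Gradient Matching Pursuit has contraction factor $2\sqrt{\kappa(\kappa-1)}$, where $\kappa$ is a ratio of global curvature bounds. This factor exceeds one at the value $\sqrt{3/2}$ allowed in [7]. The results of [11] permit any such ratio, but enlarge the sparsity of the iterates.

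In this paper we replace the block estimates with one observation: GraSP uses only the direction of the gradient. Rescaling a gradient changes neither the positions of its largest entries nor the positions of its zeros. We may therefore compare an iteration with two gradient steps, one from the current estimate and one from the inner minimizer, and choose the length of each separately. This comparison needs no curvature assumption. The SHP serves only to show that a good step length exists at every point.

The elementary tools are known. The division into identification, estimation, and pruning is from [3], and the thresholding inequality of Proposition 1 is used in [2, 3]. A best-approximation argument for the identification step appears, for least squares, in [6]. Our use of stationarity follows [4, 9], and pruning is compared with a restriction of the optimum as in [4, 8]. Lemma 1 is the textbook estimate for gradient descent [12], applied to the averaged Hessian of [7]. Our contribution is the reduction to two freely scaled gradient steps (Lemma 2), which makes these tools sufficient under the SHP.

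Section II fixes the notation and the problem. Section III states the algorithm, the hypothesis, and the theorem. Section IV compares the argument with the earlier one, and the appendix contains the complete proof.

## II. Problem Formulation

*Notation:* Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean norm. A vector $\mathbf v$ is $k$-sparse if its support, $\operatorname{supp}(\mathbf v)$, has at most $k$ elements. For an index set $\mathcal J$, the vector $\mathbf v|_{\mathcal J}$ agrees with $\mathbf v$ on $\mathcal J$ and is zero elsewhere. The vector $\mathbf v_k$ keeps $k$ entries of $\mathbf v$ of largest magnitude, with ties broken arbitrarily, and is zero elsewhere. It is a best $k$-term approximation of $\mathbf v$, that is, a nearest $k$-sparse vector.

*Sparsity-constrained minimization:* Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, with Hessian $\mathbf H_f$. The goal is to estimate
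$$\mathbf x^\star\in\arg\min\{f(\mathbf x):\ \mathbf x\text{ is }s\text{-sparse}\}.\tag{1}$$

## III. Gradient Support Pursuit (GraSP) Algorithm

*Algorithm Description:* Algorithm 1 restates the method of [7]. Each iteration enlarges the current support to a set $\mathcal T$ of at most $3s$ indices, minimizes $f$ there, and keeps $s$ entries of the result.

> **Algorithm 1: GraSP**
>
> Start from $\widehat{\mathbf x}^{(0)}=\mathbf 0$. Given $\widehat{\mathbf x}=\widehat{\mathbf x}^{(i)}$:
>
> 1. Compute $\mathbf z=\nabla f(\widehat{\mathbf x})$.
> 2. Put $\mathcal T=\operatorname{supp}(\mathbf z_{2s})\cup\operatorname{supp}(\widehat{\mathbf x})$.
> 3. Let $\mathbf b$ minimize $f$ among vectors supported on $\mathcal T$.
> 4. Put $\widehat{\mathbf x}^{(i+1)}=\mathbf b_s$.

*Sparse Reconstruction Conditions:* We use the condition introduced in [7].

**Definition 1.** For a $k$-sparse vector $\mathbf u$, let $A_k(\mathbf u)$ and $B_k(\mathbf u)$ be the supremum and the infimum of $\mathbf v^{\mathrm T}\mathbf H_f(\mathbf u)\mathbf v$ over unit vectors $\mathbf v$ with $|\operatorname{supp}(\mathbf u)\cup\operatorname{supp}(\mathbf v)|\le k$. The function $f$ has the $\mu_k$-SHP if $A_k(\mathbf u)/B_k(\mathbf u)\le\mu_k$ for every such $\mathbf u$.

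*Remark.* The curvature itself may be unbounded. For $f(\mathbf x)=(1+\|\mathbf x\|^2)^{1.1}$, the eigenvalues of the Hessian lie between $c(\mathbf x)=2.2(1+\|\mathbf x\|^2)^{0.1}$ and $1.2\,c(\mathbf x)$. This function has the SHP with constant $1.2$, yet no fixed step length makes gradient descent a contraction.

*Performance Guarantees:* We prove the following form of the guarantee.

**Theorem 1.** *Let $f$ have the $\mu_{4s}$-SHP with $\mu_{4s}\le\sqrt2$, and let $B_{4s}(\mathbf u)\ge\epsilon>0$ for every $4s$-sparse $\mathbf u$. Let $\mathcal I$ index the $3s$ entries of $\nabla f(\mathbf x^\star)$ of largest magnitude. Then, for all $i\ge0$,*
$$\|\widehat{\mathbf x}^{(i)}-\mathbf x^\star\|\le2^{-i}\|\mathbf x^\star\|+\frac9\epsilon\,\big\|\nabla f(\mathbf x^\star)|_{\mathcal I}\big\|.$$

*Remark.* The hypotheses make $f$ strongly convex on the vectors supported on $\mathcal T$, so $\mathbf b$ is well defined. The theorem contains both earlier versions:

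| | Bound on $\mu_{4s}$ | Error constant |
|---|---|---|
| [7, Theorem 1] | $\sqrt{3/2}\approx1.22$ | $4(2+\sqrt{3/2})\approx12.90$ |
| [8, Theorem 1] | $(1+\sqrt3)/2\approx1.37$ | $6+2\sqrt3\approx9.46$ |
| Theorem 1 above | $\sqrt2\approx1.41$ | $9$ |

## IV. Discussion

The proof separates the cost function from the algorithm. Lemma 1 concerns a single gradient step and does not involve GraSP. Lemma 2 concerns GraSP and does not involve the Hessian. Each takes a few lines, and neither relies on a result from the sparse recovery literature.

Four parts of the argument in [7, 8] are no longer needed:

- **Support splitting.** The selected indices are never compared with the support of the error. One thresholding inequality handles both selection and pruning.
- **Off-diagonal blocks.** The proposition bounding these blocks and its three applications disappear. The averaged Hessian enters only through identity (2).
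- **Matrix inversion.** The inner minimizer is controlled by deleting coordinates of a vector, so no linear system is solved.
- **Several curvature orders.** Only the order $4s$ occurs, and no local curvature bound is carried outside the proof of Lemma 1.

We have not optimized the constants. For the squared error, the longer RIP analyses in [4, 5] allow larger condition numbers.

## Appendix

Throughout, $\mu\ge\mu_{4s}$ is a fixed number and $\delta=\frac{\mu-1}{\mu+1}$, so that $\mu(1-\delta)=1+\delta$.

**Proposition 1.** *If $\mathbf w$ is $k$-sparse, then $\|\mathbf v_k-\mathbf w\|\le2\|\mathbf v-\mathbf w\|$ for every $\mathbf v$.*

*Proof:* We have $\|\mathbf v_k-\mathbf v\|\le\|\mathbf w-\mathbf v\|$. Apply the triangle inequality. ∎

**Lemma 1.** *Let $f$ have the $\mu_{4s}$-SHP with $B_{4s}\ge\epsilon>0$. If $\mathbf u$ and $\mathbf x^\star$ are supported on a set $\mathcal K$ with $|\mathcal K|\le4s$, then for some $t>0$,*
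$$\big\|\mathbf u-t\nabla f(\mathbf u)|_{\mathcal K}-\mathbf x^\star\big\|\le\delta\|\mathbf u-\mathbf x^\star\|+\frac{1-\delta}{\epsilon}\big\|\nabla f(\mathbf x^\star)|_{\mathcal K}\big\|.$$

*Proof:* We may assume $\mathcal K\neq\emptyset$ and work in $\mathbb R^{\mathcal K}$. Let $\mathbf H(\tau)$ be the $\mathcal K\times\mathcal K$ block of $\mathbf H_f(\mathbf x^\star+\tau(\mathbf u-\mathbf x^\star))$, and put
$$\mathbf W=\int_0^1\mathbf H(\tau)\,d\tau,\qquad\beta=\int_0^1\lambda_{\min}(\mathbf H(\tau))\,d\tau\ge\epsilon,\qquad t=\frac{1-\delta}\beta.$$
The SHP gives $\lambda_{\max}(\mathbf H(\tau))\le\mu\lambda_{\min}(\mathbf H(\tau))$, so $\beta\le\mathbf v^{\mathrm T}\mathbf W\mathbf v\le\mu\beta$ for unit vectors $\mathbf v$. The eigenvalues of the symmetric matrix $\mathbf I-t\mathbf W$ therefore lie in $[-\delta,\delta]$. By the fundamental theorem of calculus,
$$\mathbf u-t\nabla f(\mathbf u)|_{\mathcal K}-\mathbf x^\star=(\mathbf I-t\mathbf W)(\mathbf u-\mathbf x^\star)-t\nabla f(\mathbf x^\star)|_{\mathcal K}.\tag{2}$$
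Take norms and use $t\le(1-\delta)/\epsilon$. ∎

**Lemma 2.** *In an iteration of GraSP, let $\mathcal K=\mathcal T\cup\operatorname{supp}(\mathbf x^\star)$. For arbitrary $t,t'>0$, put*
$$p=\big\|\widehat{\mathbf x}-t\nabla f(\widehat{\mathbf x})|_{\mathcal K}-\mathbf x^\star\big\|,\qquad q=\big\|\mathbf b-t'\nabla f(\mathbf b)|_{\mathcal K}-\mathbf x^\star\big\|.$$
*Then $\|\mathbf b-\mathbf x^\star\|\le2p+q$ and $\|\mathbf b_s-\mathbf x^\star\|\le2p+2q$.*

*Proof:* Since $\mathcal K$ contains $\operatorname{supp}(\mathbf z_{2s})$, the vector $t\mathbf z_{2s}$ is a best $2s$-term approximation of $t\mathbf z|_{\mathcal K}$. Also, $\widehat{\mathbf x}-t\mathbf z_{2s}$ vanishes outside $\mathcal T$. Proposition 1 with the $2s$-sparse vector $\mathbf w=\widehat{\mathbf x}-\mathbf x^\star$ thus gives
$$\big\|\mathbf x^\star-\mathbf x^\star|_{\mathcal T}\big\|\le\|\widehat{\mathbf x}-t\mathbf z_{2s}-\mathbf x^\star\|\le2p.\tag{3}$$
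The minimality of $\mathbf b$ gives $\nabla f(\mathbf b)|_{\mathcal T}=\mathbf 0$. Hence $\mathbf b-\mathbf x^\star|_{\mathcal T}$ is the restriction to $\mathcal T$ of the vector whose norm is $q$. This and Proposition 1 with the $s$-sparse vector $\mathbf w=\mathbf x^\star|_{\mathcal T}$ give
$$\big\|\mathbf b-\mathbf x^\star|_{\mathcal T}\big\|\le q,\qquad\big\|\mathbf b_s-\mathbf x^\star|_{\mathcal T}\big\|\le2q.$$
Combine each of these with (3) by the triangle inequality. ∎

*Proof of Theorem 1:* Put $\sigma=\|\nabla f(\mathbf x^\star)|_{\mathcal I}\|/\epsilon$. Fix an iteration and take $\mathcal K$ as in Lemma 2, so that $|\mathcal K|\le4s$. By (1), $\nabla f(\mathbf x^\star)$ vanishes on $\operatorname{supp}(\mathbf x^\star)$. Since $|\mathcal T|\le3s$, it follows that $\|\nabla f(\mathbf x^\star)|_{\mathcal K}\|\le\epsilon\sigma$.

Let $t$ and $t'$ be the step lengths that Lemma 1 provides at $\widehat{\mathbf x}$ and at $\mathbf b$. Using the first bound of Lemma 2, we get
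$$p\le\delta\|\widehat{\mathbf x}-\mathbf x^\star\|+(1-\delta)\sigma,\qquad q\le\delta(2p+q)+(1-\delta)\sigma.$$
The inequality for $q$ rearranges to $q\le(\mu-1)p+\sigma$. The second bound of Lemma 2 now yields the iteration invariant
$$\|\mathbf b_s-\mathbf x^\star\|\le2\mu p+2\sigma\le2\mu\delta\,\|\widehat{\mathbf x}-\mathbf x^\star\|+(4+2\delta)\sigma.\tag{4}$$
Take $\mu=\sqrt2$. Then $\delta=3-2\sqrt2$, so $2\mu\delta=6\sqrt2-8<\frac12$ and $4+2\delta<\frac92$. Induction from $\widehat{\mathbf x}^{(0)}=\mathbf 0$ gives $\|\widehat{\mathbf x}^{(i)}-\mathbf x^\star\|\le2^{-i}\|\mathbf x^\star\|+9\sigma$. ∎

*Remark.* Inequality (4) does not use the bound $\mu_{4s}\le\sqrt2$. Its factor $2\mu\delta$ is below one whenever $\mu<(3+\sqrt{17})/4\approx1.78$, which includes the range $\mu_{4s}<\sqrt2$ noted in [7].

*Remark.* The optimality of $\mathbf x^\star$ was used only to bound $\|\nabla f(\mathbf x^\star)|_{\mathcal K}\|$. For an arbitrary $s$-sparse $\mathbf x^\star$ this norm is at most $\sqrt{4/3}\,\epsilon\sigma$, because $|\mathcal K|\le4s$. At $\mu=7/5$ the two coefficients in (4) are $7/15$ and $13/3$. So if $\mu_{4s}\le7/5$, the theorem holds for every $s$-sparse $\mathbf x^\star$ with constant $\frac{65}8\sqrt{4/3}<9.4$ in place of $9$. This version also contains both earlier theorems.

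## References

[1] E. J. Candès, J. K. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Communications on Pure and Applied Mathematics*, vol. 59, no. 8, pp. 1207–1223, 2006.

[2] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Applied and Computational Harmonic Analysis*, vol. 27, pp. 265–274, 2009.

[3] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Applied and Computational Harmonic Analysis*, vol. 26, no. 3, pp. 301–321, 2009.

[4] S. Foucart, "Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants," in *Approximation Theory XIII: San Antonio 2010*, Springer, 2012.

[5] C.-B. Song, S.-T. Xia, and X.-J. Liu, "Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants," arXiv:1309.6073, 2013.

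[6] M. A. Davenport, D. Needell, and M. B. Wakin, "Signal space CoSaMP for sparse recovery with redundant dictionaries," *IEEE Transactions on Information Theory*, vol. 59, no. 10, 2013. arXiv:1208.0353.

[7] S. Bahmani, P. Boufounos, and B. Raj, "Greedy sparsity-constrained optimization," in *Asilomar Conference on Signals, Systems and Computers*, 2011.

[8] S. Bahmani, B. Raj, and P. Boufounos, "Greedy sparsity-constrained optimization," *Journal of Machine Learning Research*, vol. 14, pp. 807–841, 2013. arXiv:1203.5483.

[9] X.-T. Yuan, P. Li, and T. Zhang, "Gradient hard thresholding pursuit for sparsity-constrained optimization," arXiv:1311.5750, 2013.

[10] N. Nguyen, D. Needell, and T. Woolf, "Linear convergence of stochastic iterative greedy algorithms with sparse constraints," arXiv:1407.0088, 2014.

[11] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," arXiv:1410.5137, 2014.

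[12] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.
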